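# Differentially Private Average Consensus: Short Proofs of the Obstruction, the Trade-Off, and the Optimal Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Nozari, Tallapragada, and Cortés that agents whose messages are differentially private cannot converge to their exact average, not even in distribution. We prove it, under weaker hypotheses, by evaluating the distribution function of one agent's state at one point. We then give short proofs of the companion results on their Laplacian algorithm. One second-moment estimate yields almost sure convergence, mean-square convergence, and the exact rate. Privacy holds because the messages are a fixed linear filter of a non-interactive Laplace mechanism. The optimality of one-shot perturbation reduces to the inequality $1\le s+|1-s|$.

**Key words:** Average consensus, Differential privacy, Impossibility result, Post-processing, Mean-square convergence rate

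## 1 Introduction

Agents that average their data over open channels must reveal enough to agree, yet little enough to keep an eavesdropper uncertain. Nozari et al. [2017], abbreviated NTC below, showed that under differential privacy these goals rule out exact averaging. They also gave a complete analysis of a family of algorithms that are exact in expectation. The purpose of this paper is to obtain the same conclusions with much less machinery.

*Literature Review:* Differential privacy and the Laplace mechanism are due to Dwork et al. [2006]. Dwork and Roth [2014] give a textbook account, including the principle that post-processing preserves privacy, and Le Ny and Pappas [2014] treat infinite signals. Huang et al. [2012] introduced private consensus with geometrically decaying Laplace noise. NTC builds on that work and is the source of the statements proved here.

Among later obstructions, He and Cai [2016] treat a particular class of noise-adding iterations by deriving necessary conditions for privacy and for consensus and showing that they conflict. Li et al. [2023, Lemma 1] note that a coalition knowing the exact sum and all summands but one learns the remaining summand. That observation concerns mutual information and takes the exact sum as given, so it does not address convergence in distribution. Huang et al. [2024] prove related obstructions for gradient tracking. Private consensus has also been studied with faulty agents [Fiore and Russo, 2019] and with delays [Wang et al., 2026]. For the statements in their full generality we know of no earlier proofs simpler than those of NTC, and we compare with these throughout.

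*Statement of Contributions:* We take the main theorem of NTC to be its impossibility result, Proposition 4.1. Our first contribution is a proof of it, a few lines long, that uses only the definitions. Our second contribution is a short treatment of the constructive half of NTC, namely Propositions 5.2, 5.4, 5.7, and 5.10 and Corollary 5.5. This treatment needs no input-to-state stability, tail estimates, infinite products, bijections between sets of noise sequences, or two-variable minimization. No result of NTC is used. Our tools are standard, and the remarks after the proofs identify the ideas taken from earlier work.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $I_n$ for the identity, and $\mathbf 1_n$ for the all-ones vector. We set $\operatorname{Ave}(v)=\frac1n\mathbf 1_n^Tv$ and $\Pi_n=\frac1n\mathbf 1_n\mathbf 1_n^T$. A bold letter such as $\mathbf x=\{x(k)\}_{k\ge0}$ denotes a sequence. Sequence spaces carry the Borel $\sigma$-algebra of the product topology.

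### 2.1 Graph Theory

Consider a connected undirected graph on $n\ge2$ vertices with weights $a_{ij}\ge0$, Laplacian $L$, and largest weighted degree $d_{\max}$. The form $v^TLv=\frac12\sum_{i,j}a_{ij}(v_i-v_j)^2$ lies between $0$ and $2d_{\max}\|v\|^2$, and vanishes only for constant $v$. Hence, for $0<h<1/d_{\max}$, the symmetric matrix

$$M=I_n-hL-\Pi_n$$

satisfies $M\mathbf 1_n=0$ and $\bar\lambda:=\|M\|<1$. It has a unit eigenvector $w\perp\mathbf 1_n$ whose eigenvalue has modulus $\bar\lambda$.

### 2.2 Probability Theory

By definition, real random variables $X_k$ converge in distribution to a constant $a$ if $\mathbb P\{X_k\le t\}$ tends to $0$ for each $t<a$ and to $1$ for each $t>a$. Section 4 needs nothing more.

Section 5 uses three textbook facts [Billingsley, 1995].

- **(F1)** If $\sum_k(\mathbb E X_k^2)^{1/2}<\infty$, then $\sum_kX_k$ converges almost surely (a.s.) and in mean square.
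- **(F2)** If $\sum_k\mathbb E\|X_k\|^2<\infty$, then $\sum_k\|X_k\|^2<\infty$ a.s., so $X_k\to0$ a.s.
- **(F3)** A family of sets that contains an algebra and is closed under monotone limits contains the generated $\sigma$-algebra (monotone class theorem).

The law $\operatorname{Lap}(b)$ has density $e^{-|t|/b}/(2b)$, mean $0$, and variance $2b^2$. By the triangle inequality, translating this density by $d$ multiplies its value at any point by at most $e^{|d|/b}$.

## 3 Problem statement

There are $n\ge2$ agents. Agent $i$ holds a state $\theta_i(k)\in\mathbb R$ and sends a message $x_i(k)\in\mathbb R$, where

$$\theta_i(k+1)=f_i(\theta_i(k),x(k)),\qquad x_i(k)=g_i(\theta_i(k),\eta_i(k)).\tag{1}$$

The maps $f_i,g_i$ are Borel, and the noise sequence $\boldsymbol\eta$ has an arbitrary joint law. This contains the model of NTC, where the maps are continuous and $f_i$ reads only the messages of agent $i$ and its neighbors. We write $\mathbb P_{\theta_0}$ for probabilities when $\theta(0)=\theta_0$.

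**Definition 3.1 (Differential Privacy).** Fix $\delta>0$. The algorithm (1) is *$\epsilon$-differentially private for agent $i$* if

$$\mathbb P_{\theta_0}\{\mathbf x\in\mathcal O\}\le e^{\epsilon}\,\mathbb P_{\theta_0'}\{\mathbf x\in\mathcal O\}\tag{2}$$

for every Borel set $\mathcal O$ and all $\theta_0,\theta_0'$ that differ only in entry $i$, and there by at most $\delta$. It is *$\epsilon$-differentially private* if this holds for every agent.

**Problem 1 (Private Averaging).** Decide whether a differentially private algorithm can drive the states to $\operatorname{Ave}(\theta_0)$ from every $\theta_0$. If it cannot, find one whose states reach a common unbiased estimate of this average with small variance. •

## 4 The Obstruction to Exact Private Averaging

We answer the first question by watching one agent while changing the initial state of another.

**Proposition 4.1 (Impossibility of Exact Averaging).** *Let $\delta,\epsilon>0$. No $\epsilon$-differentially private algorithm of the form (1) makes the agents' states converge in distribution to $\operatorname{Ave}(\theta_0)$ for every $\theta_0$.*

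**Proof.** Take $\theta_0=0$ and $\theta_0'=(\delta,0,\dots,0)$, whose averages are $0$ and $\delta/n$. Agent 2 starts at $0$ in both cases. Its state is therefore the same Borel function of the messages in both: $\theta_2(k)=G_k(\mathbf x)$, where $G_0=0$ and $G_{k+1}(\mathbf x)=f_2(G_k(\mathbf x),x(k))$. With $\mathcal O=\{G_k\le\frac{\delta}{2n}\}$, inequality (2) reads

$$\mathbb P_{\theta_0}\Big\{\theta_2(k)\le\frac{\delta}{2n}\Big\}\le e^\epsilon\,\mathbb P_{\theta_0'}\Big\{\theta_2(k)\le\frac{\delta}{2n}\Big\}.$$

Convergence in distribution to the respective averages would send the left side to $1$ and the right side to $0$. ∎

**Remark 4.2 (Comparison with the Literature).** The proof is an instance of post-processing. The fact that an unchanged agent responds identically to identical messages also appears in NTC. There it serves to show that two sets of noise sequences are disjoint. These sets are built, after passing to convergence in probability, by pulling neighborhoods of the network state back to the noise space, pushing one of them forward to the messages, and pulling it back again. Continuity is invoked to make the forward image measurable. Defining $\mathcal O$ directly on the messages removes this whole construction, together with the continuity assumption. •

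**Remark 4.3 (Scope).** The proof shows that not even one agent can converge to the average from every initial state. It applies unchanged to time-varying maps. It also applies when a slack $\gamma<1$ is added to the right side of (2), since the limit then reads $1\le\gamma$. The condition $n\ge2$, tacit in NTC, is necessary, because a lone agent can keep its state and always send $0$. •

## 5 The Private Laplacian Consensus Algorithm

For the second question of Problem 1, we analyze the algorithm of NTC. With $L$ and $h$ as in Section 2.1, it is

$$\theta(k+1)=\theta(k)-hLx(k)+S\eta(k),\qquad x(k)=\theta(k)+\eta(k).\tag{3}$$

Here $S=\operatorname{diag}(s_1,\dots,s_n)$, the variables $\eta_i(k)\sim\operatorname{Lap}(c_iq_i^k)$ are mutually independent, and

$$0<s_i<2,\qquad c_i>0,\qquad |1-s_i|<q_i<1.\tag{4}$$

Substituting $\eta(k)=x(k)-\theta(k)$ in the update puts (3) in the form (1).

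### 5.1 Convergence Analysis

By (F1), the series

$$\tau(k)=\sum_{j\ge k}\operatorname{Ave}(S\eta(j))$$

converges a.s. and in mean square. Its terms are independent and centered, so $\mathbb E\tau(k)=0$ and

$$v_k:=n\,\mathbb E[\tau(k)^2]=\frac2n\sum_{i=1}^n\frac{s_i^2c_i^2}{1-q_i^2}\,q_i^{2k}.\tag{5}$$

Define $\theta_\infty=\operatorname{Ave}(\theta_0)+\tau(0)$ and $m_k=\mathbb E\|\theta(k)-\theta_\infty\mathbf 1_n\|^2$. We establish convergence and its rate together.

**Proposition 5.1 (Convergence and Its Rate).** *Under (3)–(4), $\theta(k)\to\theta_\infty\mathbf 1_n$ a.s. and in mean square. Moreover,*

$$\lim_{k\to\infty}\Big(\sup_{\theta_0\in\mathbb R^n}\frac{m_k}{m_0}\Big)^{1/(2k)}=\mu,\qquad\text{where }\ \mu:=\max\{\bar\lambda,q_1,\dots,q_n\}\in(0,1).$$

**Proof.** Since $\mathbf 1_n^TL=0$, step $j$ of (3) adds $\operatorname{Ave}(S\eta(j))$ to the average state. Thus $\theta_\infty=\operatorname{Ave}(\theta(k))+\tau(k)$. Writing $\tilde\theta(k)=(I_n-\Pi_n)\theta(k)$, we obtain the orthogonal decomposition

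$$\theta(k)-\theta_\infty\mathbf 1_n=\tilde\theta(k)-\tau(k)\mathbf 1_n .$$

Hence $m_k=\mathbb E\|\tilde\theta(k)\|^2+v_k$. Also, (3) gives

$$\tilde\theta(k+1)=M\tilde\theta(k)+B\eta(k),\qquad B=(I_n-\Pi_n)(S-hL).\tag{6}$$

The noise $\eta(k)$ is centered and independent of $\tilde\theta(k)$, and $v_{k+1}\le\mu^2v_k$ by (5). Therefore

$$m_{k+1}=\mathbb E\|M\tilde\theta(k)\|^2+v_{k+1}+\mathbb E\|B\eta(k)\|^2\le\mu^2m_k+C\mu^{2k+2},$$

where $C=2\mu^{-2}\|B\|^2\sum_ic_i^2$ does not depend on $\theta_0$. By induction,

$$m_k\le(m_0+Ck)\,\mu^{2k}.\tag{7}$$

So $\sum_km_k<\infty$, which gives convergence in mean square and, by (F2), almost surely.

For the particular initial state $\theta_0=w$, equation (6) gives $\mathbb E\|\tilde\theta(k)\|^2\ge\|\mathbb E\tilde\theta(k)\|^2=\|M^kw\|^2=\bar\lambda^{2k}$, and $m_0=1+v_0$. For every initial state, (7) holds and $m_0\ge v_0>0$. Consequently,

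$$\frac{\bar\lambda^{2k}+v_k}{1+v_0}\le\sup_{\theta_0}\frac{m_k}{m_0}\le\Big(1+\frac{Ck}{v_0}\Big)\mu^{2k}.$$

By (5), the left side is at least a positive constant times $\mu^{2k}$. Taking $2k$-th roots gives the rate. ∎

**Remark 5.2 (Comparison with the Literature – Cont'd).** NTC proves almost sure convergence through input-to-state stability, Laplace tail probabilities, and the Euler function. It then obtains mean-square convergence by domination, and the rate by expanding the explicit solution. Here all three conclusions come from (7) and one test vector. A one-step second-moment argument with a vanishing cross term already appears in [Huang et al., 2012]. Carrying the tail variance $v_k$ along with it is what gives the exact rate. •

### 5.2 Accuracy and Differential Privacy

The statistics of the limit can be read off from (5).

**Corollary 5.3 (Accuracy).** *The limit satisfies $\mathbb E\theta_\infty=\operatorname{Ave}(\theta_0)$ and*

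$$J:=\operatorname{var}(\theta_\infty)=\frac2{n^2}\sum_{i=1}^n\frac{s_i^2c_i^2}{1-q_i^2}.\tag{8}$$

*For each $p\in(0,1)$, we have $|\theta_\infty-\operatorname{Ave}(\theta_0)|\le\sqrt{J/p}$ with probability at least $1-p$.*

**Proof.** The error $\tau(0)$ has mean $0$ and variance $v_0/n$. Chebyshev's inequality gives the last claim. ∎

The radius $\sqrt{J/p}$ is the one stated in NTC, and it bounds the error of each agent. For the Euclidean error of the whole vector $\theta_\infty\mathbf 1_n$, which is what Definition 3.2 of NTC literally measures, the radius must be multiplied by $\sqrt n$.

To prove privacy, we subtract from each message the part that an eavesdropper can compute from earlier messages.

**Proposition 5.4 (Differential Privacy).** *The algorithm (3)–(4) is $\epsilon_i$-differentially private for agent $i$, where*

$$\epsilon_i=\frac{\delta\,q_i}{c_i(q_i-|1-s_i|)}.\tag{9}$$

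*In particular, it is $(\max_i\epsilon_i)$-differentially private.*

**Proof.** Put $y(k)=(I_n-S)^k\theta_0+\eta(k)$ and $z(k)=\theta(k)-(I_n-S)^k\theta_0$. Then (3) becomes

$$z(0)=0,\qquad x(k)=z(k)+y(k),\qquad z(k+1)=(I_n-S)z(k)+(S-hL)x(k).$$

So each $x(k)$ is a linear function of $y(0),\dots,y(k)$ whose coefficients do not depend on $\theta_0$. It is therefore enough to prove (2) with $\mathbf y$ in place of $\mathbf x$.

The entries of $\mathbf y$ are independent translated Laplace variables. Changing $\theta_{0,i}$ by at most $\delta$ translates $y_i(k)$ by at most $\delta|1-s_i|^k$ and leaves the entries of the other agents unchanged. The joint density of any finitely many entries is thus multiplied by at most

$$\exp\Big(\sum_{k\ge0}\frac{\delta|1-s_i|^k}{c_iq_i^k}\Big)=e^{\epsilon_i}.$$

This proves the inequality on the algebra of Borel sets that depend on finitely many entries. The inequality survives monotone limits of sets, so by (F3) it holds for all Borel sets. ∎

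**Remark 5.5 (Comparison with the Literature – Cont'd).** The density estimate is that of Dwork et al. [2006], and the geometric series occurs in both [Huang et al., 2012] and NTC. Passing to $\mathbf y$ removes the feedback, so no matching of executions or change of variables in the noise space is needed. •

### 5.3 Optimal Noise Selection

We finally minimize (8) when the privacy levels (9) are prescribed.

**Proposition 5.6 (Least Variance at Given Privacy Levels).** *Fix $\delta,\epsilon_1,\dots,\epsilon_n>0$. Over all parameters satisfying (4) and (9),*

$$\inf J=J^*:=\frac{2\delta^2}{n^2}\sum_{i=1}^n\frac1{\epsilon_i^2}.$$

*No such parameters attain $J^*$. It is approached by taking $s_i=1$, $c_i=\delta/\epsilon_i$, and $q_i\to0$ for every $i$.*

**Proof.** By (9), $q_i<1$, and the triangle inequality,

$$\frac{\delta}{c_i\epsilon_i}=1-\frac{|1-s_i|}{q_i}\le1-|1-s_i|\le s_i.$$

Thus $s_ic_i\ge\delta/\epsilon_i$. Since $0<1-q_i^2<1$, formula (8) gives $J>J^*$. The choice $s_i=1$, $c_i=\delta/\epsilon_i$ satisfies (4) and (9) for every $q_i\in(0,1)$, and then $J\to J^*$ as all $q_i\to0$. ∎

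As NTC observes, the limiting design is one-shot perturbation: $S=I_n$, $\eta_i(0)\sim\operatorname{Lap}(\delta/\epsilon_i)$, and no later noise. In that case (3) gives $\theta(k)=x(k)=(I_n-hL)^kx(0)$ for $k\ge1$. All messages are fixed functions of $x(0)=\theta_0+\eta(0)$, so the density bound of Section 2.2 gives $\epsilon_i$-differential privacy for agent $i$. The states converge to $\operatorname{Ave}(x(0))$, which is unbiased and has variance exactly $J^*$.

## 6 Conclusions

We have reproved the results of NTC by short, self-contained arguments. The impossibility theorem follows from the privacy inequality for a single threshold event, and it needs neither continuity nor convergence of more than one agent. The analysis of the Laplacian algorithm rests on one scalar recursion, one density ratio, and one triangle inequality. As in NTC, the optimality statement concerns the family (3)–(4), and we make no claim of optimality among all private algorithms.
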